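\documentclass{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\btrees}[1]{\mathfrak{B}(#1)}
\newcommand{\deft}[1]{\textbf{\boldmath #1}}
\newcommand{\LL}{\mathcal{L}}

\title{An efficient approximation scheme for\\ order preserving hierarchical clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bakkelund introduced a cost function for hierarchical clustering of data carrying both a similarity and a probabilistic order relation, and approximated it within a factor $O(\log^{3/2}n)$. We reduce the factor to $1+\eps$ for every $\eps>0$, with no assumptions on the similarity or the order. The algorithm is deterministic and uses $2^{\poly(1/\eps)}n^3$ arithmetic operations. It extends to every fixed weighting of the two objectives in which the order has positive weight. Polynomial dependence on $1/\eps$ is impossible unless $\mathrm{P}=\mathrm{NP}$, and under the Exponential Time Hypothesis the dependence on $\eps$ is optimal up to the degree of the polynomial in the exponent.
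\end{abstract}

\section{Introduction}

A hierarchical clustering of ordered data should keep similar elements together, and it should arrange the clusters in agreement with the order. \citet{Bak} expresses both aims in one objective on oriented binary trees, by adding an order term to the cost function of \citet{Das}. The objective is NP-hard to optimise, and Bakkelund's approximation theorem states that recursive directed sparsest cuts give a tree of cost $O(\log^{3/2}n)$ times the optimum. He asks whether this bound can be improved.

We show that the optimum can be approached arbitrarily closely. This sets the ordered problem apart from Dasgupta's, for which no constant factor is believed to be achievable. The difference comes from the order term: every pair of elements is expensive in at least one of its two orientations. As a consequence, all cheap splits of a set lie near the prefixes of a single linear order. From this we derive a list of candidate splits whose length does not depend on $n$, and which contains a good root split for every balanced tree.

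\medskip
\noindent Our contributions are the following.
\begin{itemize}
\item A deterministic $(1+\eps)$-approximation of Bakkelund's cost on all inputs, using $2^{\poly(1/\eps)}n^3$ arithmetic operations (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
\item The same guarantee when the similarity has weight $\alpha<1$ and the order has weight $1-\alpha$. The exponent is then polynomial in $1/\eps$ and $1/(1-\alpha)$.
\item A lower bound, derived from known hardness results, showing that the form of the dependence on $\eps$ cannot be improved (Theorem~\ref{thm:hard}).
\end{itemize}

\subsection{Motivating use case}

One of Bakkelund's examples is the table of contents of a book: the sections are linearly ordered, and similar sections are to be grouped. If only neighbouring sections are similar, the optimal cost is $O(n\log n)$, whereas a poor tree costs $\Theta(n^3)$. A sparse set of cross references and a few misplaced sections still leave the optimum far below $n^3$.

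Standard methods for dense problems have an additive error of $\eps n^3$, which says nothing about such data. A relative guarantee requires finding a split of a large cluster accurately even when only a handful of pairs contribute to its cost, and doing so at every scale of the tree. Most of our work concerns this situation.

\subsection{Related work}

The closest work is \citet{Bak}, whose algorithm calls the directed sparsest cut approximation of \citet{ACMM}. We know of no later improvement for his objective. For Dasgupta's cost, the original factor $O(\log^{3/2}n)$ was reduced to $O(\log n)$ by \citet{RP}, and to $O(\sqrt{\log n})$ by \citet{CC} and \citet{CKMM}. Bakkelund suggests adapting these analyses. Charikar and Chatziafratis also rule out every constant factor for Dasgupta's cost under the Small Set Expansion Hypothesis.

\citet{Vai} give approximation schemes for maximisation versions of hierarchical clustering when not all weights are small, so that an additive error suffices. They replace a tree by one with a bounded number of blocks. Our Lemma~\ref{lem:coarsen} is a version of that idea which retains the order of the leaves.

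Our weights form a weighted semi-complete digraph. Sorting such a digraph by score approximately minimises all prefix cuts at once; see \citet{BPP}, who extend an argument of Fradkin, and also \citet{Pil}. Lemma~\ref{lem:score} rests on this fact. \citet{KMS} give an approximation scheme for feedback arc set on the same class of weights. That objective charges a pair for its orientation only, and involves no tree.

Several further techniques are borrowed. Lemma~\ref{lem:dense} is a low rank approximation in the style of \citet{FK} and \citet{FKV}. In Lemma~\ref{lem:locate}, reassigning one small group at a time follows \citet{GGR}, while treating expensive instances additively and cheap instances by greedy correction follows \citet{KS}. The final algorithm applies the shifting technique of \citet{Baker} to cluster sizes. The main new steps are the bounded list of root splits, with an error proportional to the cost of the top of the tree, and the summation of these errors over all scales.

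\subsection{Layout of the article}

Section~\ref{sec:background} fixes the notation and the cost model. Section~\ref{sec:nets} describes the cheap cuts and constructs two small families of approximating vectors. Section~\ref{sec:blocks} develops the operations on trees that we need, and Section~\ref{sec:list} uses them to build the list of candidate splits. Section~\ref{sec:approx} contains the approximation scheme and the lower bound. Section~\ref{sec:summary} concludes.

\subsection{Background}\label{sec:background}

A \deft{split} of a finite set $S$ is an ordered partition $(A,B)$ into two non-empty sets. Splitting recursively down to singletons gives an \deft{oriented binary tree}, whose nodes we regard as subsets of $S$. The set of these trees is $\btrees{S}$. A split is \deft{$\mu$-balanced} if both parts have at least $\mu|S|$ elements, and a tree is $\mu$-balanced if its root split is. The size of the left part of the root split is the \deft{root position}.

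Reading the leaves of $T$ from left to right gives a linear order $<_T$, and $\tau_T(x)\in\{1,\dots,|S|\}$ is the \deft{rank} of $x$ in it. The \deft{height} $h_T(x,y)=|T[x\lor y]|$ of a pair is the size of the smallest node containing it. For non-empty $Y\subset S$, the \deft{restriction} $T|_Y$ is obtained by deleting the leaves outside $Y$ and suppressing empty and repeated nodes. Restriction keeps the leaf order and increases no height.

For $1\le k<|S|$, \deft{gap} $k$ lies between the leaves of ranks $k$ and $k+1$, and its height is the height of that pair. The height of any pair is the largest height of a gap between its members, and it exceeds the difference of their ranks. Hence a run of $j$ consecutive gaps contains one of height at least $j+1$, and so
\begin{equation}\label{eq:gap}
\text{if $[u,v]\subset(0,|S|)$ contains a gap, it contains one of height greater than $v-u$.}
\end{equation}

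All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\poly(\cdot)$ are absolute. Inputs are rational, and accuracy parameters are taken to be reciprocals of integers. Time is counted in arithmetic operations and comparisons, all on numbers of polynomial bit length. To \deft{guess} an object means to try all its possible values, discarding any trial whose output is not well formed.

\subsubsection{The Bakkelund cost model}

An \deft{ordered similarity space} $(X,s,\omega)$ consists of a finite set $X$, a symmetric function $s:X\times X\to[0,1]$ and an arbitrary function $\omega:X\times X\to[0,1]$. Put
\[
g_d(x,y)=1-\omega(x,y)+\omega(y,x),\qquad f_d=s+g_d .
\]
For a non-negative function $w$ on ordered pairs, let
\[
\cost_w(T)=\sum_{x<_Ty}h_T(x,y)\,w(x,y).
\]
When $x<_Ty$, we call $w(x,y)$ the \deft{weight of the pair} $\{x,y\}$ in $T$. Bakkelund's approximation theorem concerns $\cost_{f_d}$. He also studies convex combinations of the two objectives. In cost form these are
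\[
\cost_\alpha=\alpha\,\cost_s+(1-\alpha)\,\cost_{g_d},\qquad 0\le\alpha\le1 .
\]
Thus $\cost_{f_d}=2\,\cost_{1/2}$, and $\alpha=1$ gives Dasgupta's cost. Every tree on $n$ leaves satisfies $\sum_{x<_Ty}h_T(x,y)=(n^3-n)/3$ \citep[Theorem~3]{Das}, so Bakkelund's value function is $\val_\alpha=(n^3-n)/3-\cost_\alpha$.

We use only the following property of these weights.

\begin{definition}
Let $0<\kappa\le1$. A function $w:X\times X\to[0,1]$ that vanishes on the diagonal is \deft{$\kappa$-complete} if $\kappa\le w(x,y)+w(y,x)\le1$ for all $x\ne y$.
\end{definition}

Since $g_d(x,y)+g_d(y,x)=2$, the function $\frac12(\alpha s+(1-\alpha)g_d)$, set to zero on the diagonal, is $(1-\alpha)$-complete. The property is inherited by subsets.

Throughout Sections~\ref{sec:nets}--\ref{sec:list}, $w$ is a $\kappa$-complete function on a set $S$ of size $n\ge2$. We write $w(A,B)=\sum_{x\in A,\,y\in B}w(x,y)$ and $\partial A=w(A,S\setminus A)$.

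\section{Cheap cuts and small nets}\label{sec:nets}

We first show that a set $A$ with small $\partial A$ is nearly a prefix of a fixed order. We then show that the interaction between two such sets is captured by a bounded number of vectors.

\subsection{The score order}

Let $t(x,y)=w(x,y)/(w(x,y)+w(y,x))$ for $x\neq y$, and $t(x,x)=0$. The \deft{score order} sorts $S$ by non-decreasing $\sum_yt(x,y)$, with ties broken in a fixed way. Let $P_k$ consist of its first $k$ elements.

\begin{lemma}\label{lem:score}
Every $A\subset S$ satisfies $|A\,\triangle\,P_{|A|}|\le3\sqrt{\partial A/\kappa}$.
\end{lemma}
\begin{proof}
Put $P=P_{|A|}$. The identity $t(A,S\setminus A)=\sum_{x\in A}\sum_yt(x,y)-\binom{|A|}{2}$ shows that $t(P,S\setminus P)\le t(A,S\setminus A)$. For $x\in A\setminus P$ and $y\in P\setminus A$, the term $t(x,y)$ occurs in the cut of $A$, and $t(y,x)=1-t(x,y)$ occurs in the cut of $P$. As $|A\setminus P|=|P\setminus A|$ and $t\le w/\kappa$,
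\[
|A\setminus P|^2\le2\,t(A,S\setminus A)\le2\,\partial A/\kappa .
\]
Finally, $|A\triangle P|=2|A\setminus P|$.
\end{proof}

\subsection{Two nets}

The error in the first lemma is proportional to the number of entries of the matrix.

\begin{lemma}\label{lem:dense}
Given $M\in[0,1]^{N\times N}$ and $\delta\in(0,1)$, one can compute in time $2^{\poly(1/\delta)}N^3$ a set of $2^{\poly(1/\delta)}$ vectors that contains, for each $u\in[0,1]^N$, a vector $z$ with $\|Mu-z\|_1\le\delta N^2$.
\end{lemma}
\begin{proof}
It suffices to obtain the error $2\delta N^2$. Start with $R=M$. While $R$ has a column $v$ with $\|R^\top v\|_2^2>\delta^4N^3$, record $v$ and project all columns of $R$ onto $v^\perp$. We always have $\|v\|_2^2\le N$, so each step reduces the squared Frobenius norm $\|R\|_F^2$ by $\|R^\top v\|_2^2/\|v\|_2^2>\delta^4N^2$. There are therefore at most $\delta^{-4}$ steps. At the end,
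\[
\|R\|_{\mathrm{op}}^4\le\|R^\top R\|_F^2\le\delta^4N^4,
\]
which gives $\|Ru\|_1\le\sqrt N\,\|Ru\|_2\le\delta N^2$.

Rescale the recorded vectors $v_i$, which are orthogonal, so that $\|v_i\|_1=N^2$. The vector $Mu-Ru=\sum_ic_iv_i$ is an orthogonal projection of $Mu$. Thus $\|c_iv_i\|_1\le\sqrt N\|Mu\|_2\le N^2$, that is, $|c_i|\le1$. Rounding each $c_i$ to a multiple of $\delta^5$ adds an error of at most $\delta N^2$. We output all combinations with such coefficients.
\end{proof}

For sparse matrices we need an error proportional to the sum of the entries. This is possible when the vectors are nearly monotone.

\begin{definition}
Let $I$ be linearly ordered. A vector $u\in[0,1]^I$ is \deft{$d$-monotone} if it is within $\ell_1$-distance $d$ of a non-increasing or non-decreasing vector in $[0,1]^I$.
\end{definition}

\begin{lemma}\label{lem:sparse}
Let $I,J$ be linearly ordered sets of size at most $n$, let $M\in[0,1]^{I\times J}$ have entry sum $m$, and let $\delta\in(0,1)$. One can compute in time $2^{\poly(1/\delta)}n^3$ a set of $2^{\poly(1/\delta)}$ non-negative vectors in $\mathbb{R}^J$, each of entry sum at most $m$, with the following property. For every $d\ge0$ and every $d$-monotone $u\in[0,1]^I$, the set contains a vector $z$ such that
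\[
|u^\top Mv-z^\top v|\le6\delta\,(m+d\sqrt m)\qquad\text{for all $d$-monotone }v\in[0,1]^J.
\]
\end{lemma}
\begin{proof}
We may assume $m>0$. Write $\deg$ for row and column sums. A row or column is \emph{heavy} if its degree exceeds $\delta\sqrt m$, and \emph{light} otherwise. There are at most $\sqrt m/\delta$ heavy rows, and likewise for the columns.

Divide the light rows greedily into consecutive \emph{cells}, each of which is a single row or has total degree at most $\delta m$. Two successive cells have total degree above $\delta m$, so there are $O(1/\delta)$ cells. Do the same for the light columns.

For a $d$-monotone $u$ there is a vector $\bar u$ on the light rows, constant on cells and with values in $\{0,\delta,\dots,1\}$, such that
\begin{equation}\label{eq:step}
\sum_{y\text{ light}}\deg(y)\,|u(y)-\bar u(y)|\le e:=\delta d\sqrt m+2\delta m .
\end{equation}
Indeed, passing to a monotone vector costs at most $\delta d\sqrt m$. The oscillations of that vector on the cells sum to at most $1$, so making it constant on cells costs at most $\delta m$. Rounding costs at most another $\delta m$. In the same way, a $d$-monotone $v$ has an approximation $\bar v$ on the light columns.

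Let $z^*=M^\top u$, so that $0\le z^*(x)\le\deg(x)$. On a cell $C$ of light columns put $z(x)=c_C\deg(x)$, choosing $c_C\in\{0,\delta,\dots,1\}$ with $|\sum_C(z^*-z)|\le\delta\sum_C\deg$. Then
\[
\Big|\sum_{x\text{ light}}(z^*(x)-z(x))v(x)\Big|
\le\sum_{x\text{ light}}\deg(x)|v(x)-\bar v(x)|+\sum_C\Big|\sum_C(z^*-z)\Big|\le e+\delta m .
\]

Next, apply Lemma~\ref{lem:dense} with accuracy $\delta^3$ to the transpose of the heavy-by-heavy submatrix, padded with zeros to be square. One of the resulting vectors, $z^\circ$, approximates the contribution of the heavy rows to $z^*$ on the heavy columns with $\ell_1$-error at most $\delta m$. For a heavy column $x$, let $z(x)$ be
$z^\circ(x)+\sum_{y\text{ light}}\bar u(y)M(y,x)$, truncated to $[0,\deg(x)]$. By~\eqref{eq:step}, the $\ell_1$-error of $z$ on the heavy columns is at most $e+\delta m$.

The total error is at most $2e+2\delta m\le6\delta(m+d\sqrt m)$. The vector $z$ is determined by $\bar u$, $z^\circ$ and the numbers $c_C$, and we list it for all their possible values.
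\end{proof}

\section{Trees with few blocks}\label{sec:blocks}

This section reduces the top of a tree to a bounded number of blocks, and estimates the effect of moving elements between the blocks. The induction in Section~\ref{sec:approx} needs these estimates for a class of functions of the height, which we introduce first.

\begin{definition}
A \deft{gauge} is a non-decreasing, $4$-Lipschitz function $\psi:[0,1]\to\mathbb{R}$ with $\psi(0)=0$ and $\psi(r)\ge r^2$. For $T\in\btrees S$, put $r_T=h_T/n$ and
\[
F_\psi(T)=\sum_{x<_Ty}\psi(r_T(x,y))\,w(x,y),\qquad
Q(T)=\sum_{x<_Ty}r_T(x,y)^2\,w(x,y).
\]
\end{definition}

The function $r^2$ is a gauge, and so is any convex combination of gauges. We charge all errors to $Q(T)$, which discounts the pairs separated far below the root. Note that
\begin{equation}\label{eq:markov}
\text{the pairs with $r_T\ge\theta$ have total weight at most $Q(T)/\theta^2$.}
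\end{equation}

\subsection{Coarsening}

A \deft{system of blocks} for a tree is a partition of $S$ into nodes $B_1,\dots,B_q$ of the tree, listed from left to right, with $q\ge2$. Its \deft{cross weight} $W$ is the total weight of the pairs whose members lie in different blocks. We write $A_i=B_1\cup\dots\cup B_i$ and $k_i=|A_i|$. Clearly $\partial A_i\le W$.

\begin{lemma}\label{lem:coarsen}
Let $0<\theta<1$ and $1/n\le\sigma\le\theta^2/8$, and let $T$ be $\sigma$-balanced. There is a tree $T_1$ with the same leaf order and root split as $T$, having a system of blocks of sizes in $[\sigma n,3\theta n]$ and cross weight $W\le Q(T)/\theta^2$, such that every gauge satisfies
\[
F_\psi(T_1)\le F_\psi(T)+\frac{8\sigma}{\theta^2}\,Q(T).
\]
In particular, $q\le1/\sigma$ and $Q(T_1)\le2Q(T)$.
\end{lemma}
\begin{proof}
Scan the gaps of $T$ of height above $\theta n$ in order of non-increasing height. Keep a gap if it is at distance at least $\sigma n$ from $0$, from $n$, and from all gaps already kept. Starting from $S$, let each kept gap split the current part containing it. The final parts are the blocks, and we complete $T_1$ by using $T|_B$ on each block $B$. The root gap is scanned first and is kept, and every block has at least $\sigma n$ elements.

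Let $H\ge\theta n$, and suppose all gaps of height above $H$ have been scanned. If a current part has end points $u<v$, then $[u+\sigma n,v-\sigma n]$ contains no gap of height above $H$, since such a gap would have been kept. By~\eqref{eq:gap}, and because $H\ge1$, the part has size at most $H+2\sigma n$. Taking $H=\theta n$ bounds the blocks. It also follows that a kept gap of height $H$ splits a part of size at most $H+2\sigma n$.

A pair in different blocks therefore has $r_T>\theta$ and $r_{T_1}\le r_T+2\sigma$. A pair within a block has $r_{T_1}\le r_T$. Now apply~\eqref{eq:markov} and the Lipschitz bound.
\end{proof}

\subsection{Relabelling}

Fix a gauge $\psi$ and a tree $T_1$ with blocks $B_1,\dots,B_q$ of size at most $3\theta n$. A \deft{labelling} is a map $\phi:S\to\{1,\dots,q\}$, and $\phi_1$ denotes the labelling with $\phi_1^{-1}(j)=B_j$. The tree $T_\phi$ is obtained from $T_1$ by replacing the subtree at each $B_j$ with $T_1|_{\phi^{-1}(j)}$, suppressing empty and repeated nodes. The \deft{growth} of $\phi$ is
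\[
\Delta=\frac1n\sum_j\max\{0,\,|\phi^{-1}(j)|-|B_j|\}.
\]
For $i<j$, let $\lambda(i,j)$ be the common value of $\psi(r_{T_1})$ on $B_i\times B_j$, and put $\lambda(i,j)=0$ for $i\ge j$. Define
\begin{align*}
G(\phi)&=\sum_{x,y}\lambda(\phi(x),\phi(y))\,w(x,y),\\
b_x(j,\phi)&=\sum_y\big[\lambda(j,\phi(y))\,w(x,y)+\lambda(\phi(y),j)\,w(y,x)\big].
\end{align*}
Each bracket lies in $[0,4]$. Changing the label of a single element $x$ from $i$ to $j$ changes $G(\phi)$ by $b_x(j,\phi)-b_x(i,\phi)$.

No union of blocks gains more than $\Delta n$ in size under $\phi$. This gives the following three properties.
\begin{itemize}
\item[(R1)] If $\phi(x)<\phi(y)$, then $x$ precedes $y$ in $T_\phi$, and $\psi(r_{T_\phi}(x,y))\le\lambda(\phi(x),\phi(y))+4\Delta$.
\item[(R2)] If $\phi(x)=\phi(y)$, the pair is ordered as in $T_1$, and $r_{T_\phi}(x,y)\le\min\{r_{T_1}(x,y),\,3\theta+\Delta\}$.
\item[(R3)] The number of elements with label at most $j$ is within $\Delta n$ of $k_j$. Hence the rank of $x$ in $T_\phi$ is within $(3\theta+\Delta)n$ of $k_{\phi(x)}$. If both sides of the root of $T_1$ have more than $\Delta n$ elements, the root position moves by at most $\Delta n$.
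\end{itemize}

\begin{lemma}\label{lem:relabel}
If $\phi$ agrees with $\phi_1$ outside a set $D$, then $\Delta\le|D|/n$ and
\[
F_\psi(T_\phi)-F_\psi(T_1)\le G(\phi)-G(\phi_1)+4\Delta W+4(3\theta+\Delta)\,n|D| .
\]
\end{lemma}
\begin{proof}
The bound on $\Delta$ is clear. Compare $F_\psi(T_\phi)-G(\phi)$ with $F_\psi(T_1)-G(\phi_1)$ pair by pair. Every pair contributes non-negatively to the latter. A pair that avoids $D$ and lies within a block contributes no more to the former than to the latter, by (R2). The other pairs avoiding $D$ contribute at most $4\Delta W$ to the former, by (R1). Each of the at most $n|D|$ pairs meeting $D$ contributes at most $4(3\theta+\Delta)$.
\end{proof}

\section{Candidate splits for the root}\label{sec:list}

We construct the list in two steps. The first determines the rank of every element up to a small fraction of $n$. This decides the side of the root for all elements except those in a narrow zone, and the second step divides that zone by a minimum cut. In both steps the tree and the gauge are used only in the analysis; the lists do not depend on them. Below, $c_0>0$ is a sufficiently small absolute constant.

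\subsection{Locating the elements}

\begin{lemma}\label{lem:locate}
Let $0<\beta\le\min\{\kappa,c_0\}$. One can compute in time $2^{\poly(1/\beta)}n^3$ a list of $2^{\poly(1/\beta)}$ functions $p:S\to[0,n]$ with the following property. For every gauge $\psi$ and every $\beta$-balanced tree $T$, there are a tree $T'$ and a listed function $p$ such that
\begin{itemize}
\item[(a)] $|\tau_{T'}(x)-p(x)|\le\beta n$ for all $x\in S$;
\item[(b)] the root positions of $T$ and $T'$ differ by at most $\beta n$;
\item[(c)] $F_\psi(T')\le F_\psi(T)+\beta\,Q(T)$.
\end{itemize}
\end{lemma}
\begin{proof}
If $n$ is at most a fixed power of $1/\beta$, we list all $n!$ rank functions and take $T'=T$. We may thus assume that $n$ exceeds every power of $1/\beta$ needed below. Write $Q=Q(T)$, and put
\[
\theta=\beta^{10},\qquad\sigma=\beta^2\theta^2,\qquad\gamma=\beta\theta^4\sigma^2,\qquad\zeta=\beta^2\gamma .
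\]
We construct one list for each of two cases, and output their union.

\medskip\noindent\emph{Case 1: $Q>\gamma n^2$.}
Apply Lemma~\ref{lem:coarsen} with $(\zeta,\beta^2\zeta^2)$ in place of $(\theta,\sigma)$. This gives $T_1$ at a loss of at most $8\beta^2Q$. Guess the number $q$ of blocks, and divide $S$ into $1/\zeta$ fixed groups of size at most $2\zeta n$. Starting from $\phi=\phi_1$, we relabel the groups one after another, as follows.

For each $j$, the vector $(b_x(j,\phi))_{x}$ has the form $4(Mu+M^\top u')$, where $M=(w(x,y))$ and $u,u'\in[0,1]^S$. By Lemma~\ref{lem:dense} with accuracy $\zeta^2/(8q)$, we can guess numbers $\tilde b_x(j)$ with
\[
\sum_{x,j}|\tilde b_x(j)-b_x(j,\phi)|\le\zeta^2n^2 .
\]
For each $j$ we also guess a capacity, namely the number of elements of the current group with label $j$, rounded up to a multiple of $\zeta^2n/q$. Choose new labels $\phi'(x)$ on the group to minimise $\sum_x\tilde b_x(\phi'(x))$ subject to the capacities, and let $\phi'=\phi$ elsewhere. This is an assignment problem, solvable in time $\poly(q)\,n^3$.

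The old labels are feasible, so $\sum_x[b_x(\phi'(x),\phi)-b_x(\phi(x),\phi)]\le2\zeta^2n^2$. This sum differs from $G(\phi')-G(\phi)$ only through the pairs within the group, hence by $O(\zeta^2n^2)$. Replace $\phi$ by $\phi'$ and proceed to the next group.

The final labelling $\phi$ satisfies $G(\phi)\le G(\phi_1)+O(\zeta n^2)$ and has growth $\Delta\le\zeta$. It is determined by the guesses alone, and there are $2^{\poly(1/\beta)}$ sequences of guesses. We list $p(x)=|\{y:\phi(y)\le\phi(x)\}|$ and take $T'=T_\phi$. Every label is used at most $4\zeta n$ times, which gives (a), and (R3) gives (b). By Lemma~\ref{lem:relabel} with $D=S$ and $W\le n^2$, the total loss is $8\beta^2Q+O(\zeta n^2)=O(\beta^2Q)$. This gives (c).

\medskip\noindent\emph{Case 2: $Q\le\gamma n^2$.}
Apply Lemma~\ref{lem:coarsen} with $(\theta,\sigma)$, again at a loss of at most $8\beta^2Q$. Now $W\le\gamma n^2/\theta^2\le\kappa(\theta\sigma n)^2$, so Lemma~\ref{lem:score} gives $|A_i\triangle P_{k_i}|\le3\theta\sigma n$.

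Guess $q$, each $\lambda(i,j)$ to within $\theta$, and integers $\tilde k_1\le\dots\le\tilde k_q=n$ with $|\tilde k_i-k_i|\le\theta\sigma n$. Taking these from grids gives $2^{\poly(1/\beta)}$ choices. Define $\phi_0(x)=\min\{i:x\in P_{\tilde k_i}\}$. This labelling differs from $\phi_1$ on at most $\sum_i|A_i\triangle P_{\tilde k_i}|\le4\theta n$ elements.

Let $\tilde b_x(j)$ be $b_x(j,\phi_0)$ evaluated with the guessed values of $\lambda$, and let $j(x)$ minimise it. We list $p(x)=\tilde k_{j(x)}$. If a labelling $\phi$ differs from $\phi_1$ on at most $\theta n$ elements, then $|\tilde b_x(j)-b_x(j,\phi)|\le\theta n+4\cdot5\theta n$. For such $\phi$ we therefore have
\begin{equation}\label{eq:greedy}
b_x(j(x),\phi)\le b_x(i,\phi)+42\,\theta n\qquad\text{for all $x$ and $i$.}
\end{equation}

We move only the elements of
\[
D=\{x:|\tau_{T_1}(x)-k_{j(x)}|>\beta n/2\},
\]
and we first show that each of them is expensive in $T_1$. Let $x\in D$ and $i=\phi_1(x)$. At least $\beta n/10$ elements $y$ have a rank between $\tau_{T_1}(x)$ and $k_{j(x)}$, at distance at least $\beta n/6$ from both. Blocks have size at most $3\theta n<\beta n/6$, so the label of such a $y$ lies strictly between $i$ and $j(x)$. Consequently, one of $w(x,y)$ and $w(y,x)$ occurs in $b_x(i,\phi_1)$ and the other in $b_x(j(x),\phi_1)$. Both have coefficient at least $\psi(\beta/6)\ge(\beta/6)^2$. As $w(x,y)+w(y,x)\ge\kappa\ge\beta$, we get
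\[
b_x(i,\phi_1)+b_x(j(x),\phi_1)=\Omega(\beta^4n),
\]
and~\eqref{eq:greedy} yields $b_x(i,\phi_1)=\Omega(\beta^4n)$.

Let $w_{xy}$ be the weight of the pair $\{x,y\}$ in $T_1$. By $\psi(r)\le4r$ and the Cauchy--Schwarz inequality,
\[
b_x(i,\phi_1)^2\le16\,n\sum_{y\ne x}r_{T_1}(x,y)^2\,w_{xy}.
\]
The sums on the right add up, over all $x$, to $2Q(T_1)\le4Q$. Hence
\begin{equation}\label{eq:D}
n|D|=O(Q/\beta^8).
\end{equation}
Since $Q\le\gamma n^2$, this implies $|D|\le\theta n$.

Give each $x\in D$ the label $j(x)$, one element at a time, and call the result $\phi$. Inequality~\eqref{eq:greedy} applies at every step, so $G(\phi)\le G(\phi_1)+42\,\theta n|D|$. Take $T'=T_\phi$. We have $\Delta\le|D|/n\le\theta$ and $W\le\theta n^2$, so Lemma~\ref{lem:relabel} and~\eqref{eq:D} give
\[
F_\psi(T')-F_\psi(T_1)\le O(\theta n|D|)=O(\beta^2Q).
\]
This proves (c), and (R3) proves (b). Also by (R3), the new rank of $x$ is within $O(\theta n)$ of $k_{j(x)}$ if $x\in D$, and within $O(\theta n)$ of $\tau_{T_1}(x)$ otherwise. In both cases it is within $\beta n/2+O(\theta n)$ of $p(x)$, which proves (a).
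\end{proof}

\subsection{Resolving the root split}

\begin{lemma}\label{lem:root}
Let $0<\eta\le\min\{\kappa,c_0\}$ and $\beta=\eta^7$. Given $p:S\to[0,n]$ and a number $\tilde k$, one can compute in time $2^{\poly(1/\eta)}n^3$ a list of $2^{\poly(1/\eta)}$ splits with the following property. Let $\psi$ be a gauge, and let $T$ be an $\eta$-balanced tree with root position $k$, where $|k-\tilde k|\le\beta n$ and $|\tau_T(x)-p(x)|\le\beta n$ for all $x$. Then some tree $T'$ has a listed root split, has root position within $\eta n$ of $k$, and satisfies
\[
F_\psi(T')\le F_\psi(T)+\eta\,Q(T).
\]
\end{lemma}
\begin{proof}
If $n<1/\beta$ we list all splits, so assume $n\ge1/\beta$.

\medskip\noindent\emph{The list.}
Partition $S$ into
\[
L=\{p<\tilde k-2\beta n\},\qquad Z=\{|p-\tilde k|\le2\beta n\},\qquad R=\{p>\tilde k+2\beta n\},
\]
and let $L_0=\{p<\tilde k-7\beta n\}$ and $R_0=\{p>\tilde k+7\beta n\}$. Give all these sets the score order of $S$. Apply Lemma~\ref{lem:sparse} with $\delta=\eta^3\beta^2$ to the two matrices
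\[
M=(w(y,x))_{y\in L_0,\,x\in Z},\qquad M'=(w(x,y))_{y\in R_0,\,x\in Z}.
\]
For each pair $z,z'$ of vectors from the two resulting sets, find $U\subset Z$ minimising
\[
\tilde E(U)=\partial(L\cup U)+\sum_{x\in U}z(x)+\sum_{x\in Z\setminus U}z'(x),
\]
and list the split whose left part is $L\cup U$. The minimisation is a minimum cut problem, solvable in time $O(n^3)$: use the capacities $w$, merge $L$ into a source and $R$ into a sink, and add arcs of capacity $z'(x)$ from the source to $x$ and $z(x)$ from $x$ to the sink.

\medskip\noindent\emph{The tree near the root.}
Let $(A,B)$ be the root split of $T$, and put $Q=Q(T)$ and $c=Q/\beta^2$. The hypotheses give $L\subset A$ and $R\subset B$, so $A=L\cup U^*$ with $U^*=A\cap Z$. The ranks of $Z$ are within $4\beta n$ of $k$, whence $|Z|\le9\beta n$. The ranks of $L_0$ are below $k-5\beta n$, and those of $R_0$ are above $k+5\beta n$. By~\eqref{eq:markov}, both $M$ and $M'$ have entry sum at most $c$.

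Apply Lemma~\ref{lem:coarsen} with $\theta=\eta^2$ and $\sigma=\eta^6$. We obtain $T_1$ at a loss of at most $8\eta^2Q$, with $W\le Q/\eta^4\le c$. Let $B_\ell$ and $B_{\ell+1}$ be the blocks on either side of the root gap. Both have size at least $\sigma n>9\beta n$, so
\[
A\setminus B_\ell\subset L_0,\qquad B\setminus B_{\ell+1}\subset R_0,\qquad Z\subset B_\ell\cup B_{\ell+1}.
\]
For $U\subset Z$, let $\phi_U$ give the label $\ell$ to $U$ and $\ell+1$ to $Z\setminus U$, and agree with $\phi_1$ elsewhere. Then $\phi_{U^*}=\phi_1$. The tree $T_{\phi_U}$ has $L\cup U$ as the left part of its root split, and its root position is within $9\beta n<\eta n$ of $k$.

Put $u(y)=\lambda(\phi_1(y),\ell)/\psi(1)$ for $y\in L_0$, and $u'(y)=\lambda(\ell+1,\phi_1(y))/\psi(1)$ for $y\in R_0$. Pairs across the root have coefficient $\psi(1)$ in $G$, and pairs with equal labels have coefficient $0$. Therefore, up to a term independent of $U$, the value $G(\phi_U)$ equals $\psi(1)E(U)$, where
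\[
E(U)=\partial(L\cup U)+u^\top M\,\mathbf 1_U+u'^\top M'\,\mathbf 1_{Z\setminus U}.
\]

\medskip\noindent\emph{A listed split nearly minimises $E$.}
Let $d=3\sqrt{3c/\kappa}$. The function $i\mapsto\lambda(i,\ell)$ is non-increasing and vanishes for $i\ge\ell$. Hence $u$ is the restriction to $L_0$ of a non-negative combination of the vectors $\mathbf 1_{A_i}$, with coefficients summing to at most $1$. Each $A_i$ has $\partial A_i\le c$. Replacing it by $P_{k_i}$ and using Lemma~\ref{lem:score}, we see that $u$ is $d$-monotone. The same argument with the sets $S\setminus A_i$ shows that $u'$ is $d$-monotone. Let $z,z'$ be the vectors that Lemma~\ref{lem:sparse} provides for $u,u'$.

If $\partial(L\cup U)\le3c$, then $\mathbf 1_U$ and $\mathbf 1_{Z\setminus U}$ are $d$-monotone by Lemma~\ref{lem:score}, and so
\begin{equation}\label{eq:E}
|E(U)-\tilde E(U)|\le12\,\delta\,(c+d\sqrt c)=O(\delta c/\sqrt\kappa)=O(\eta^2Q).
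\end{equation}
This applies to $U^*$. It also applies to the computed minimiser $\hat U$ of $\tilde E$: the vectors $z,z'$ are non-negative with sums at most $c$, so
$\partial(L\cup\hat U)\le\tilde E(\hat U)\le\tilde E(U^*)\le3c$.
Put $\phi=\phi_{\hat U}$. Using~\eqref{eq:E} twice, and $\psi(1)\le4$, we obtain
\[
G(\phi)\le G(\phi_1)+O(\eta^2Q).
\]

\medskip\noindent\emph{The cost of the new tree.}
Take $T'=T_\phi$; the growth is $\Delta\le9\beta$. Pairs across the new root cost exactly their terms in $G(\phi)$. Any other pair with different labels has a member outside $B_\ell\cup B_{\ell+1}$. Its members therefore lay in different blocks of $T_1$, in the same order. By (R1), these pairs exceed their terms in $G(\phi)$ by at most $4\Delta W=O(\eta^3Q)$ in total.

By (R2), a pair with equal labels that also shared a block in $T_1$ costs no more than it did there. Such pairs cost at most $F_\psi(T_1)-G(\phi_1)$ in total. The remaining pairs with equal labels come from $B_\ell\times B_{\ell+1}$. They retain their orientation, have total weight at most $\partial A\le Q$, and now cost at most $4(3\theta+\Delta)Q=O(\eta^2Q)$.

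Altogether $F_\psi(T')\le F_\psi(T_1)+O(\eta^2Q)\le F_\psi(T)+\eta Q$.
\end{proof}

The two lemmas combine into the result on which the algorithm rests.

\begin{theorem}\label{thm:list}
Let $0<\eta\le\mu\le1/6$. One can compute in time $2^{\poly(1/(\kappa\eta))}n^3$ a list $\LL(S)$ of $2^{\poly(1/(\kappa\eta))}$ $\mu$-balanced splits of $S$ with the following property. For every gauge $\psi$ and every $2\mu$-balanced tree $T$, there is a tree $T'$ with root split in $\LL(S)$ and
\[
F_\psi(T')\le F_\psi(T)+\eta\,Q(T).
\]
\end{theorem}
\begin{proof}
Let $\xi$ be the largest reciprocal of an integer not exceeding $\min\{\eta/3,\kappa,c_0\}$, and let $\beta=\xi^7$. For each $p$ from Lemma~\ref{lem:locate} and each multiple $\tilde k$ of $\beta n$ in $[0,n]$, run Lemma~\ref{lem:root} with accuracy $\xi$. Collect the $\mu$-balanced splits so obtained.

Given $\psi$ and $T$, let $\tilde T$ be the tree from Lemma~\ref{lem:locate} for the gauge $\psi'(r)=(\psi(r)+\xi r^2)/(1+\xi)$. It is $(2\mu-\beta)$-balanced, so Lemma~\ref{lem:root} applies to $\tilde T$ and $\psi$. The resulting tree $T'$ is $\mu$-balanced, since $\beta+\xi\le\mu$. Moreover,
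\begin{align*}
F_\psi(T')&\le F_\psi(\tilde T)+\xi Q(\tilde T)=(1+\xi)F_{\psi'}(\tilde T)\\
&\le(1+\xi)\big(F_{\psi'}(T)+\beta Q(T)\big)\le F_\psi(T)+3\xi\,Q(T).\qedhere
\end{align*}
\end{proof}

\section{Approximation}\label{sec:approx}

Trying all listed splits recursively, down to the singletons, would put $\eps$ in the exponent of $n$. We instead search through a bounded range of cluster sizes, commit to the best partial tree, and continue from its leaves. In this section $w$ is $\kappa$-complete on $X$, $0<\eps\le1/2$, and the lists are those of Theorem~\ref{thm:list} with
\[
\mu=\eps/10,\qquad\eta=\eps\mu .
\]
They are non-empty, because every set with at least two elements has a $1/3$-balanced split.

\subsection{Partial trees}

For $a>0$ and $S\subset X$, define $V_a(S)=0$ if $|S|\le\max\{a,1\}$, and otherwise
\begin{equation}\label{eq:V}
V_a(S)=\min_{(A,B)\in\LL(S)}\big[\,|S|\,w(A,B)+V_a(A)+V_a(B)\,\big].
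\end{equation}
This is the least cost of dividing $S$ into parts of size at most $\max\{a,1\}$ by listed splits. We compare it with an arbitrary tree, discounting the heights well below $a$ by means of the non-decreasing function
\[
\chi_a(h)=\min\{h,\;2h^2/a\}.
\]

\begin{lemma}\label{lem:partial}
For every $a>0$, every non-empty $S\subset X$ and every $T\in\btrees S$,
\[
V_a(S)\le(1+2\eps)\sum_{x<_Ty}\chi_a(h_T(x,y))\,w(x,y).
\]
\end{lemma}
\begin{proof}
Write $n=|S|$. We may assume $n>\max\{a,1\}$. Put
\[
\Psi_n(h)=\min\Big\{(1+2\eps)\chi_a(h)-\frac{\eps h^2}{n},\ (1+\eta)n\Big\}.
\]
We prove by induction on $n$ the stronger bound
\begin{equation}\label{eq:ind}
V_a(S)\le\sum_{x<_Ty}\Psi_n(h_T(x,y))\,w(x,y).
\end{equation}

\emph{A gauge.} On $[0,n]$ define
\[
\Phi(h)=\min\Big\{(1+2\eps)\chi_a(h)-\frac{\eps h^2}{(1-\mu)n},\ n\Big\}.
\]
Since $a<n$, we have $\chi_a(h)\ge h^2/n$, and $h/n\le\chi_a'(h)\le2$ except at $h=a/2$. The first argument of the minimum is therefore at least $h^2/n$ and has derivative in $[0,4]$. It follows that $\psi(r)=\Phi(rn)/n$ is a gauge and that $\Phi(n)=n$. Comparing the arguments of the minima separately, and using $(1+\eta)(1-\mu)\le1$ and $\eps/(1-\mu)\ge\eps+\eta$, we also get
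\begin{align}
\Psi_m(h)&\le\Phi(h)\qquad\text{for }0<m\le(1-\mu)n,\label{eq:down}\\
\Phi^+(h):=\Phi(h)+\eta h^2/n&\le\Psi_n(h).\label{eq:up}
\end{align}

\emph{Balancing the root.} By~\eqref{eq:gap}, the tree $T$ has a gap in $[2\mu n,(1-2\mu)n]$ of height above $(1-4\mu)n$. Let $T_0$ split at this gap first, and use the restrictions of $T$ on the two sides. Then $T_0$ is $2\mu$-balanced and has the same leaf order as $T$. We claim that every pair satisfies
\begin{equation}\label{eq:pair}
\Phi^+(h_{T_0}(x,y))\le\Psi_n(h_T(x,y)).
\end{equation}
For a pair on one side of the gap we have $h_{T_0}\le h_T$, and the claim follows from~\eqref{eq:up} because $\Phi^+$ is non-decreasing. For a pair across the gap, $h=h_T(x,y)>(1-4\mu)n>a/2$, so $\chi_a(h)=h$. The first argument of $\Psi_n(h)$ is then at least $(1+\eps)(1-4\mu)n\ge(1+\eta)n$, and both sides of~\eqref{eq:pair} equal $(1+\eta)n$.

\emph{The induction step.} Apply Theorem~\ref{thm:list} to $T_0$ and $\psi$, obtaining $T'$ with root split $(A,B)\in\LL(S)$. Both parts have size at most $(1-\mu)n$. On each part, either $V_a$ vanishes, or the induction hypothesis and~\eqref{eq:down} apply to the subtree of $T'$. As $\Phi\ge0$ and $\Phi(n)=n$,
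\[
V_a(S)\le\sum_{x<_{T'}y}\Phi(h_{T'}(x,y))\,w(x,y)=nF_\psi(T')\le nF_\psi(T_0)+\eta nQ(T_0).
\]
The last expression is $\sum_{x<_Ty}\Phi^+(h_{T_0}(x,y))\,w(x,y)$, so~\eqref{eq:pair} gives~\eqref{eq:ind}.
\end{proof}

\subsection{Approximation algorithm}

\begin{definition}\label{def:algo}
Let $n=|X|\ge2$ and $K=1/\eps$. The algorithm \textsc{BandTree} builds one tree for each residue $i$ modulo $K$, as follows, and returns the cheapest.
\begin{enumerate}
\item Among the numbers $2^e$ with $e\in\mathbb{Z}$ and $e\equiv i\pmod K$, let $a_0>a_1>\dots>a_J$ run from the smallest that is at least $n$ to the largest that is at most $1$.
\item Start with the partial tree consisting of the single node $X$.
\item For $j=1,\dots,J$, evaluate $V_{a_j}(S)$ by~\eqref{eq:V} for every current leaf $S$, and replace that leaf by a partial tree attaining the value.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
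Given a $\kappa$-complete function $w$ on a set $X$ of size $n$, and $\eps\in(0,1)$, one can compute deterministically, in time $2^{\poly(1/(\kappa\eps))}n^3$, a tree $T\in\btrees X$ with
\[
\cost_w(T)\le(1+\eps)\min_{T^*\in\btrees X}\cost_w(T^*).
\]
\end{theorem}
\begin{proof}
It suffices to show that \textsc{BandTree} achieves the factor $1+14\eps$ in this time when $\eps\le1/2$, and then to rescale $\eps$.

Let $T^*$ be optimal, and fix a residue. The leaves $S$ treated in round $j$ are disjoint and have size at most $a_{j-1}$. The cost of the finished tree is the sum of the values $V_{a_j}(S)$ over all rounds and leaves. Applying Lemma~\ref{lem:partial} to each $T^*|_S$ bounds this cost by
\begin{equation}\label{eq:bands}
(1+2\eps)\sum_{x<_{T^*}y}w(x,y)\sum_{j=1}^J\chi_{a_j}\big(\min\{h_{T^*}(x,y),\,a_{j-1}\}\big).
\end{equation}
Consider a pair of height $h$ in $T^*$, so that $2\le h\le n$. Exactly one round has $a_j<h\le a_{j-1}$, and it contributes at most $h$ to the inner sum. An earlier round has $a_j\ge h$ and contributes at most $2h^2/a_j$. A later round has $a_{j-1}<h$ and contributes at most $a_{j-1}$. Each power of two belongs to only one residue. The average of the inner sum over the residues is therefore at most
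\[
h+\frac1K\Big(\sum_{2^e\ge h}\frac{2h^2}{2^e}+\sum_{2^e<h}2^e\Big)\le h+\frac{4h+2h}{K}=(1+6\eps)h .
\]
By~\eqref{eq:bands}, the cheapest of the $K$ trees costs at most $(1+2\eps)(1+6\eps)\le1+14\eps$ times the optimum.

For the running time, a leaf treated in round $j$ has size at most $2^Ka_j$, and every listed split reduces sizes by a factor of at least $1/(1-\mu)$. The recursion~\eqref{eq:V} thus has depth $O(K/\mu)=O(\eps^{-2})$, and its branching is $2^{\poly(1/(\kappa\eps))}$. Evaluating it takes time $2^{\poly(1/(\kappa\eps))}|S|^3$. In round $j$ we have $\sum_S|S|^3\le n\min\{n,a_{j-1}\}^2$, and these bounds sum to $O(n^3)$ over the rounds.
\end{proof}

\begin{corollary}\label{cor:main}
Let $(X,s,\omega)$ be any ordered similarity space of size $n$, and let $\eps\in(0,1)$. A tree minimising $\cost_{f_d}$ within a factor $1+\eps$ can be computed deterministically in time $2^{\poly(1/\eps)}n^3$. For $0\le\alpha<1$, the same holds for $\cost_\alpha$ in time $2^{\poly(1/((1-\alpha)\eps))}n^3$.
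\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to $w=\frac12(\alpha s+(1-\alpha)g_d)$ with $\kappa=1-\alpha$. For $\cost_{f_d}$, take $\alpha=1/2$.
\end{proof}

\subsection{A note on the dependence on $\eps$}

\citet[Theorem~1]{HPT} prove that minimising Dasgupta's cost is NP-hard even when all similarities are $0$ or $1$. This limits the possible running times.

\begin{theorem}\label{thm:hard}
Fix a rational $\alpha\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no algorithm approximates $\cost_\alpha$ within $1+\eps$ in time polynomial in the input size and $1/\eps$. Unless the Exponential Time Hypothesis fails, none does so in time $2^{(1/\eps)^{o(1)}}$ times a polynomial in the input size. In particular, both statements hold for $\cost_{f_d}$.
\end{theorem}
\begin{proof}
Take $\omega=0$ and a similarity $s$ with values in $\{0,1\}$. Every tree satisfies
\[
\cost_\alpha(T)=\alpha\,\cost_s(T)+(1-\alpha)\frac{n^3-n}{3}<n^3,
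\]
and $\cost_s(T)$ is an integer. With $\eps\le\alpha/n^3$, a $(1+\eps)$-approximation has additive error below $\alpha$, so it minimises $\cost_s$ exactly. The two running times would then solve an NP-hard problem in time $\poly(n)$ and $2^{n^{o(1)}}$, respectively. The latter gives a subexponential algorithm for 3-SAT.
\end{proof}

\section{Summary and future work}\label{sec:summary}

Bakkelund's cost function admits a deterministic approximation scheme with a cubic number of arithmetic operations for every fixed accuracy. This replaces the factor $O(\log^{3/2}n)$ by $1+\eps$, and it covers every fixed weighting in which the order relation takes part. Like the earlier guarantee, ours is relative to the cost; it is not a multiplicative guarantee for the value function.

Three questions remain open.
\begin{itemize}
\item The polynomial in our exponent has high degree, and the scheme is not practical as it stands. What is the least possible degree?
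\item The objective penalises reversed pairs but does not forbid them. If $\omega$ is a partial order, how well can the cheapest tree with no reversed pairs be approximated?
\item Corollary~\ref{cor:main} gives polynomial time for fixed $\eps$ as long as $1-\alpha\ge(\log n)^{-c}$, for some constant $c>0$. How does the best polynomial time ratio behave between this range and Dasgupta's problem at $\alpha=1$?
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Agarwal et al.(2005)]{ACMM}
A.~Agarwal, M.~Charikar, K.~Makarychev and Y.~Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. In \emph{STOC}, 2005.

\bibitem[Baker(1994)]{Baker}
B.~S. Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{J. ACM} 41(1), 1994.

\bibitem[Bakkelund(2021)]{Bak}
D.~Bakkelund. An objective function for order preserving hierarchical clustering. arXiv:2109.04266, 2021.

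\bibitem[Barbero et al.(2017)]{BPP}
F.~Barbero, C.~Paul and M.~Pilipczuk. Exploring the complexity of layout parameters in tournaments and semi-complete digraphs. In \emph{ICALP}, 2017. arXiv:1706.00617.

\bibitem[Charikar and Chatziafratis(2017)]{CC}
M.~Charikar and V.~Chatziafratis. Approximate hierarchical clustering via sparsest cut and spreading metrics. In \emph{SODA}, 2017.

\bibitem[Cohen-Addad et al.(2019)]{CKMM}
V.~Cohen-Addad, V.~Kanade, F.~Mallmann-Trenn and C.~Mathieu. Hierarchical clustering: objective functions and algorithms. \emph{J. ACM} 66(4), 2019.

\bibitem[Dasgupta(2016)]{Das}
S.~Dasgupta. A cost function for similarity-based hierarchical clustering. In \emph{STOC}, 2016.

\bibitem[Frieze and Kannan(1999)]{FK}
A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica} 19(2), 1999.

\bibitem[Frieze et al.(2004)]{FKV}
A.~Frieze, R.~Kannan and S.~Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. \emph{J. ACM} 51(6), 2004.

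\bibitem[Goldreich et al.(1998)]{GGR}
O.~Goldreich, S.~Goldwasser and D.~Ron. Property testing and its connection to learning and approximation. \emph{J. ACM} 45(4), 1998.

\bibitem[H{\o}gemo et al.(2020)]{HPT}
S.~H{\o}gemo, C.~Paul and J.~A. Telle. Hierarchical clusterings of unweighted graphs. In \emph{MFCS}, 2020. arXiv:2008.03061.

\bibitem[Karpinski and Schudy(2009)]{KS}
M.~Karpinski and W.~Schudy. Linear time approximation schemes for the Gale--Berlekamp game and related minimization problems. In \emph{STOC}, 2009. arXiv:0811.3244.

\bibitem[Kenyon-Mathieu and Schudy(2007)]{KMS}
C.~Kenyon-Mathieu and W.~Schudy. How to rank with few errors. In \emph{STOC}, 2007.

\bibitem[Pilipczuk(2013)]{Pil}
M.~Pilipczuk. Computing cutwidth and pathwidth of semi-complete digraphs via degree orderings. In \emph{STACS}, 2013. arXiv:1210.5363.

\bibitem[Roy and Pokutta(2017)]{RP}
A.~Roy and S.~Pokutta. Hierarchical clustering via spreading metrics. \emph{J. Mach. Learn. Res.} 18, 2017.

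\bibitem[Vainstein et al.(2021)]{Vai}
D.~Vainstein, V.~Chatziafratis, G.~Citovsky, A.~Rajagopalan, M.~Mahdian and Y.~Azar. Hierarchical clustering via sketches and hierarchical correlation clustering. In \emph{AISTATS}, 2021. arXiv:2101.10639.

\end{thebibliography}
\end{document}
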